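# The Cost of Unknown Constraints in Bayesian Optimization with an Interior Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained Bayesian optimization, an objective and $K$ constraints are modeled by independent Gaussian processes and observed with noise. For an optimum that satisfies the constraints with a margin, Zhang, Zhu and Chen (2023) give a query budget proportional to $\log(K|D|/\delta)$ times the sum of all information gains, where $D$ is the search space and $\delta$ the failure probability. We determine how far this budget can be reduced. For their task of bracketing the optimal value, we find the minimax budget up to absolute constants, provided the gains are at least polylogarithmic. It does not involve $|D|$, and at fixed confidence it divides the $r$-th largest gain by $\log^2(1+r)$. For the task of returning an exactly feasible, nearly optimal point, we show that $K$ and $\log|D|$ enter additively, and that this is optimal up to a polylogarithmic factor in $K$. The upper bounds observe one function per query. The lower bounds allow every query to observe all of them.

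## 1 Introduction

Bayesian optimization (BO) is used when evaluations are expensive, and the constraints on a design are often as expensive as its objective. A drug must pass toxicity assays, and a mechanical part must pass stress simulations. Constrained BO (CBO) fits one Gaussian process (GP) to each such function. It is then natural to ask how the budget grows with their number.

Zhang, Zhu and Chen (2023) analyze their COBALt algorithm under the assumption that the optimum is interior. Their budget for a confidence interval of width $\epsilon$ around the optimal value is of order at least

$$
\frac{\sigma^2}{\epsilon^2}\,\log\frac{K|D|}{\delta}\,\sum_{k=0}^K\gamma_{k,T}. \tag{1}
$$

Here $\sigma^2$ is the noise variance, $\gamma_{k,T}$ is the maximum information gain of function $k$, and the logarithm is the confidence parameter of their Lemma 1. This is the cost of learning every function inside a uniform confidence band. They give no lower bound.

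We construct priors that limit any improvement of (1), and algorithms that reach or nearly reach those limits. With equal gains $\gamma$ and fixed $\delta$, the budgets in units of $\sigma^2\gamma/\epsilon^2$ are as follows.

| Task | Uniform bands, as in (1) | Our upper bound | Our lower bound |
|---|---|---|---|
| Bracket the optimal value | $K\log(K\lvert D\rvert)$ | $K/\log^2K$ | $K/\log^2K$ |
| Return a feasible $\epsilon$-optimal point | $K\log(K\lvert D\rvert)$ | $\log\lvert D\rvert+K\log^6K$ | $\log\lvert D\rvert+K/\log^2K$ |

On a grid, $\log|D|$ is proportional to the input dimension. The second row therefore replaces the product of the dimension and the number of constraints by essentially their sum.

Section 2 reviews earlier work, and Section 3 defines the two tasks. Sections 4 and 5 present the algorithms and the theorems, Section 6 describes the hard priors, and Section 7 concludes. The proofs are in Appendix A.

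## 2 Related Work

**Confidence-bound methods.** Analyses through the information gain originate with Srinivas et al. (2010). Xu et al. (2023) and Nguyen et al. (2024) bound regret and constraint violation for optimistic CBO algorithms, and Wang et al. (2025) obtain rates for constrained expected improvement. Zhang, Zhu and Chen (2024) continue the study of interior optima. These analyses rest on confidence bands for the individual functions. We know of no earlier lower bound in terms of the sum of the gains, and no bound additive in $K$ and $\log|D|$.

**Lower bounds and value estimation.** Scarlett et al. (2017) and Scarlett (2018) prove lower bounds without constraints. Cai and Kandasamy (2025) give instance-dependent bounds for constrained best-arm identification with unrelated arms. Tuo and Wang (2020) derive intervals for the optimal value from uniform error bounds. Kong et al. (2020) show, for contextual bandits, that estimating a value can be cheaper than attaining it.

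**Influences and thresholds.** Our first algorithm uses Talagrand's (1994) variance inequality, with the semigroup proof of Cordero-Erausquin and Ledoux (2012). We integrate it as Friedgut and Kalai (1996) do. Querying influential variables is a familiar device (Aaronson and Ambainis, 2014). For our second algorithm, the passage from small influence to a dense restriction follows Keevash et al. (2024), and the repeated halving follows Alweiss et al. (2021) and Park and Pham (2024). The resulting Lemma 2 is an additive prophet inequality for Lipschitz rewards. Rubinstein and Singla (2017) prove multiplicative ones for submodular and subadditive rewards.

**Detection of hidden structure.** Our main lower bound uses the second-moment method for combinatorial testing (Addario-Berry et al., 2010) against adaptive measurements, whose limits are studied by Arias-Castro et al. (2013). The set system is that of Nisan and Wigderson (1994). Its sampling property is the moment bound of Bellare and Rompel (1994).

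## 3 Problem Statement

Let $D$ be a finite search space, $g_0=f$ the objective, and $g_1,\dots,g_K$ the constraints, with $K\ge1$. A point is feasible if $g_k(x)>0$ for all $k\ge1$, and $f^*$ is the largest feasible value of $f$. A *coupled* query at $x$ returns every $g_k(x)$, and a *decoupled* query returns one chosen $g_k(x)$. Each observation carries independent $N(0,\sigma^2)$ noise. Coupled queries can simulate decoupled ones by discarding observations.

Fix a tolerance $\epsilon_0>0$ and margins $\epsilon_1,\dots,\epsilon_K>0$. The optimum is interior on the event

$$
\mathcal M=\{\text{some feasible maximizer }x^*\text{ has }g_k(x^*)>\epsilon_k\text{ for all }k\ge1\}.
$$

We consider two tasks.

- **Value task:** output an interval of length at most $\epsilon_0$ that contains $f^*$.
- **Point task:** output a feasible $\hat x$ with $f(\hat x)\ge f^*-\epsilon_0$.

An algorithm knows the prior and the $\epsilon_k$, and may randomize. It *solves* a task with budget $T$ if it makes at most $T$ queries and $\mathbb P(\mathcal M\text{ holds and the output is wrong})\le\delta$. In the setting of (1), the tolerance $\epsilon$ is below the margins, so one may take every $\epsilon_k=\epsilon$.

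The maximum information gain is $\gamma_{k,T}=\max_A\frac12\log\det(I+\sigma^{-2}\mathbf K_{k,A})$. Here $A$ ranges over multisets of $T$ points, and $\mathbf K_{k,A}$ is the prior covariance matrix of $g_k$ on $A$. We write $L=\log(1/\delta)$ and use $c,C$ for positive absolute constants.

## 4 The Algorithms

Both algorithms are built from fixed designs. Let $\mathcal A_k(v)$ be a smallest multiset of queries to $g_k$ that brings its variance to at most $v$ everywhere, starting from the prior. Additional data can only lower that variance.

### 4.1 Bracketing the optimal value

Put $\tilde g_0=2f/\epsilon_0$ and $\tilde g_k=g_k/\epsilon_k$ for $k\ge1$. For integers $i$, define

$$
F_i=\max_{x\in D}\min\{\tilde g_0(x)-i,\ \tilde g_1(x),\dots,\tilde g_K(x)\},\qquad
\phi_i=\min\{F_{i-1}-\tfrac12,\ \tfrac12-F_{i+1}\}.
$$

If $\mathcal M$ holds and $2f^*/\epsilon_0\in[i,i+1)$, then $F_{i-1}\ge1$ and $F_{i+1}\le0$, so $\phi_i\ge\frac12$. Since $F_i$ is nonincreasing in $i$, two indices with $\phi_i>0$ differ by at most one.

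The function $\phi_i$ always equals one of the finitely many affine expressions $\pm\tilde g_k(x)+\text{const}$ in its definition. Select the first such expression in a fixed order, and call its index $k$ *critical* for $i$. Let $B_k$ be the event that $k$ is critical for some $i$ with $\phi_i>0$. Then $\sum_k\mathbf 1_{B_k}\le2$.

Write $\pi$ for the current posterior and $p_k=\pi(B_k)$. The algorithm learns a function more precisely when it is more likely to be critical.

> **Algorithm 1.** Let $\ell_j=2^jL$ for $0\le j\le j^*$, where $j^*$ is the first index with $\ell_{j^*}\ge\log(K+1)$.
>
> 1. While some unused pair $(k,j)$ has $j=j^*$ or $p_k\ge e^{-\ell_j}$, use it: run $\mathcal A_k(2^{-14}\epsilon_k^2\ell_j/L^2)$ and update $\pi$. Abort if the budget runs out.
> 2. Output the union of the intervals $\frac{\epsilon_0}2[i,i+1]$ over all $i$ with $\pi(\phi_i>0)>\frac12$.

Two events of probability above $\frac12$ intersect, so the output is an interval of length at most $\epsilon_0$.

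### 4.2 Choosing which data to read

Let $G_1,\dots,G_M$ be independent standard Gaussian vectors, which we call *blocks*. Let $\mathcal U$ be a nonempty family of subsets of $\{1,\dots,M\}$. Each $U\in\mathcal U$ has a reward $F_U$ depending on $G_U=(G_i)_{i\in U}$. We want a large reward, but the set of *all* blocks we read must belong to $\mathcal U$.

Set $\mathcal U_0=\mathcal U$ and $F^0_U=F_U$. Let $\mathcal U_{n+1}$ consist of the sets of size at most $M/2^{n+1}$ contained in a member of $\mathcal U_n$, and put

$$
F^{n+1}_V=\max\{\mathbb E[F^n_U\mid G_V]:\ V\subseteq U\in\mathcal U_n\}. \tag{2}
$$

At level $n^*=\lfloor\log_2M\rfloor+1$, only the empty set remains. The *halving rule* starts there. It repeatedly moves down one level to a maximizing $U$ in (2) and reads the new blocks, ending at some $\hat U\in\mathcal U$.

### 4.3 Returning a point

Uniform bands learn every function to precision $\log|D|$, to protect against the selection of $\hat x$. By independence, however, no single point has large estimation errors in many functions. It suffices to distribute a *total* precision of about $\log|D|$, and the halving rule decides how to do so.

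For a large absolute constant $C_1$, set

$$
J=\lceil\log_2(2+L^{-1}\log|D|)\rceil,\qquad M=(K+1)J,
$$

$$
s^{-2}=C_1L\log^6(M+1),\qquad W=512s^2\log(8e|D|/\delta).
$$

*Batch* $(k,j)$ is a fresh run of $\mathcal A_k(\epsilon_k^2s^22^{-j})$. In the following, each $g_k$ is measured in units of $\epsilon_k$.

> **Algorithm 2.**
>
> 1. Run Algorithm 1 with tolerance $1/8$, failure probability $\delta/2$ and half the budget. Let $\hat f$ be the left endpoint of its output, or $0$ if there is none. Then run batch $(k,0)$ for every $k$.
> 2. Condition on these data. Let $\mu_{k,j}$ be the posterior mean of $g_k$ after batches $(k,1),\dots,(k,j)$. Let $G_{k,j}$ be the observation vector of batch $(k,j)$, centered and whitened given the earlier batches.
> 3. Let $\mathcal U$ consist of the sets $U=\{(k,j):1\le j\le j_k\}$ with $0\le j_k\le J$ and $\sum_{k:j_k\ge1}2^{j_k}\le W$. Define
> $$F_U=\max_x\min\{\mu_{0,j_0}(x)-\hat f+\tfrac78,\ \mu_{1,j_1}(x),\dots,\mu_{K,j_K}(x)\}.$$
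> 4. Apply the halving rule, and output a point attaining $F_{\hat U}$.

To supply $G_{k,j}$ to the rule, we run any missing batches $(k,1),\dots,(k,j)$. All of these belong to $\hat U$ in the end.

## 5 Theoretical Analysis

We work under two assumptions.

**Assumption 1.** The functions $g_0,\dots,g_K$ are independent GPs with arbitrary known means and kernels.

**Assumption 2.** We have $\delta\le\delta_0$ for a small absolute constant $\delta_0$, and $\epsilon_k^2\log(K+2)\le\min\{1,\sigma^2\}$ for all $k$.

The first lemma shows that $\gamma_{k,T}$ overstates the cost of a design that uses a small share of the budget.

**Lemma 1.** *If $v\le\sigma^2$ and $n=\min\{|\mathcal A_k(v)|,T\}\ge1$, then $n\log(1+\lfloor T/n\rfloor)\le4\sigma^2\gamma_{k,T}/v$.*

The second shows that the halving rule does almost as well as a prophet who sees every block. The loss depends neither on the dimensions of the blocks nor on $|\mathcal U|$.

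**Lemma 2.** *Suppose every $F_U$ is 1-Lipschitz for the norm $\|z\|=\max_i|z_i|$, where $|\cdot|$ is Euclidean. For $0<\beta\le\frac12$, with probability at least $1-\beta$,*

$$
F_{\hat U}\ge\max_{U\in\mathcal U}F_U-C\log^3(M+1)\sqrt{\log(1/\beta)}.
$$

Now fix a budget $T$ and positive numbers $\Gamma_0,\dots,\Gamma_K$, with maximum $\Gamma$. Call a prior *admissible* if $\gamma_{k,T}\le\Gamma_k$ for all $k$. Let $h_k=\sigma^2\Gamma_k/\epsilon_k^2$, sort these numbers as $h_{(1)}\ge\dots\ge h_{(K+1)}$, and define

$$
H=\sum_{r=1}^{K+1}\frac{L^2\,h_{(r)}}{(L+\log r)\log(1+r)}. \tag{3}
$$

**Theorem 1 (value task).**

*(a) If $T\ge CH$, Algorithm 1 solves the value task with $T$ decoupled queries for every admissible prior.*

*(b) Suppose $T\le cH$ and every $\Gamma_k\ge\log^{15}((K+1)/\delta)$. There is an admissible prior on which no algorithm solves either task with $T$ coupled queries. It has variances at most one, $\mathbb P(\mathcal M)\ge1-\sqrt\delta$, and $\log|D|\le2\Gamma\log\Gamma$.*

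**Theorem 2 (point task).**

*(a) Algorithm 2 solves the point task with $T$ decoupled queries for every admissible prior if*

$$
T\ge C\Big(h_{(1)}\log|D|+L\log^6(K+2)\sum_kh_k\Big).
$$

*(b) Suppose $|D|\ge C+\Gamma^2$ and $T\le c\,h_{(1)}\log|D|$. There is an admissible prior on $D$, with variances at most one, on which no algorithm solves the point task with $T$ coupled queries.*

Note that $H\ge cL\sum_kh_k/\log^2(K+2)$, and that a search space can be padded with known infeasible points. Hence, for gains as in Theorem 1(b) and $\log|D|\ge2\Gamma\log\Gamma$, both terms of Theorem 2(a) are necessary. The first is optimal up to a constant, and the second up to $O(\log^8(K+2))$.

## 6 Hard Instances

The main construction gives each constraint a small chance of making a better region feasible. With a simple rare event, an algorithm could screen the constraints cheaply and then concentrate on the survivors. The next lemma gives a rare event that resists such screening.

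**Lemma 3.** *Let $\rho=10^{-4}$ and $\eta=10^{-3}$. Let $\ell$ exceed an absolute constant, let $1\le L\le2\ell$, and let $G\sim N(0,I_d)$ with $d\ge\ell^{13}$. There are a set $\mathcal V$ of at most $d^d$ unit vectors, a level $t$, and an event $A$ determined by $G$ with the following properties, where $X=\max_{v\in\mathcal V}\langle v,G\rangle$.*

*(i) We have $\mathbb P(A)=e^{-\ell}$ and $\mathbb P(X>t)\le3e^{L/4-\ell}$. On $A$, $X>t+L/(12\sqrt\ell)$.*

*(ii) Consider an adaptive, randomized experiment with at most $\rho d\zeta^2$ observations $\langle u,G\rangle+N(0,\zeta^2)$, where $|u|\le1$. If it determines an event $B$ with $\mathbb P(B)\le\eta$, then $\mathbb P(B\mid A)\le\frac12$.*

In both priors below, $D$ consists of a point $x_0$ and disjoint regions $D_k$. We set $f(x_0)=0$. Apart from this, $g_k=2\epsilon_k$ outside $D_k$.

**The prior for Theorem 1(b).** Let $r_k$ be the rank of $h_k$, let $H_k$ be its term in (3), and put $w_k=H_k/H$. Let $\mathcal K=\{k:w_k\ge1/(8r_k^2)\}$. The region $D_k$ is empty for $k\notin\mathcal K$. For $k\in\mathcal K$, define

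$$
e^{-\ell_k}=8\delta w_k,\qquad d_k=\Big\lfloor\frac{\Gamma_k}{\log(1+r_k)}\Big\rfloor,\qquad s_k=\frac{48\epsilon_k\sqrt{\ell_k}}{L}.
$$

Apply Lemma 3 with $(\ell_k,d_k)$ to independent vectors $G_k$, obtaining $\mathcal V_k,t_k,A_k$. Let $D_k$ be a copy of $\mathcal V_k$, and set

$$
g_k(v)=-2\epsilon_k+s_k(\langle v,G_k\rangle-t_k),\qquad v\in D_k.
$$

**The prior for Theorem 2(b).** Choose $k$ with $h_k=h_{(1)}$. Only $D_k$ is nonempty, and it has $N=|D|-1$ points. On it, set $g_k(x)=s(G_x-t)$ for independent standard normals $G_x$, where $t=\sqrt{1.8\log N}$ and $s=55\epsilon_k/\sqrt{\log N}$.

## 7 Conclusion

In the worst case, the sum of information gains in (1) can be discounted only logarithmically, even with coupled queries. Formula (3) gives the exact order of that discount for the value task. The factor $\log|D|$ disappears for that task, and for the point task it multiplies only the largest gain.

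## References

- S. Aaronson, A. Ambainis. The need for structure in quantum speedups. *Theory of Computing*, 2014.
- L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Ann. Statist.*, 2010.
- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. Math.*, 2021.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.
- T. Cai, K. Kandasamy. Constrained best arm identification with tests for feasibility. arXiv:2511.09808, 2025.
- D. Cordero-Erausquin, M. Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. *Geometric Aspects of Functional Analysis*, 2012.
- E. Friedgut, G. Kalai. Every monotone graph property has a sharp threshold. *Proc. AMS*, 1996.
- P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. *J. AMS*, 2024.
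- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.
- Q. P. Nguyen, W. T. R. Chew, L. Song, B. K. H. Low, P. Jaillet. Optimistic Bayesian optimization with unknown constraints. *ICLR*, 2024.
- N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.
- J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. AMS*, 2024.
- V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- A. Rubinstein, S. Singla. Combinatorial prophet inequalities. *SODA*, 2017.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
- J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
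- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 1994.
- R. Tuo, W. Wang. Uncertainty quantification for Bayesian optimization. arXiv:2002.01569, 2020.
- H. Wang, J. Wang, Z. Dai, N.-Y. Chiang, S. H. Ng, C. Petra. Convergence rates of constrained expected improvement. arXiv:2505.11323, 2025.
- W. Xu, Y. Jiang, B. Svetozarevic, C. Jones. Constrained efficient global optimization of expensive black-box functions. *ICML*, 2023.
- F. Zhang, Z. Zhu, Y. Chen. Constrained Bayesian optimization with adaptive active learning of unknown constraints. arXiv:2310.08751, 2023.
- F. Zhang, Z. Zhu, Y. Chen. Finding interior optimum of black-box constrained objective with Bayesian optimization. *NeurIPS Workshops*, 2024.

## A Proofs

After adaptive queries, the $g_k$ remain independent and have the usual Gaussian posteriors. We use four standard facts. Here $G,G'$ are independent standard Gaussian vectors and $\bar\Phi$ is the normal tail.

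- **Concentration.** A 1-Lipschitz $F$ has $\operatorname{Var}F(G)\le1$ and $\mathbb Ee^{\lambda(F(G)-\mathbb EF(G))}\le e^{\lambda^2/2}$.
- **Maurey–Pisier inequality** (Pisier, 1986). A Lipschitz $F$ has $\mathbb E|F(G)-F(G')|\le\sqrt{\pi/2}\,\mathbb E|\nabla F(G)|$.
- **Hypercontractivity.** The Ornstein–Uhlenbeck semigroup satisfies $\|P_tF\|_2\le\|F\|_{1+e^{-2t}}$.
- **Cramér's theorem** (Petrov, 1975). As $m\to\infty$, $\mathbb P(\chi^2_m>m+y\sqrt{2m})=(1+o(1))\bar\Phi(y)$ uniformly for $0\le y=o(m^{1/6})$.

Auxiliary notation is local to each subsection.

### A.1 Proof of Lemma 1

We use an exchange argument in the style of Kiefer and Wolfowitz (1960). Let $A=(x_1,\dots,x_n)$ maximize the information gain among multisets of size $n$. Let $v_t$ be the posterior variance at $x_t$ given the other $n-1$ observations. By the chain rule and optimality, $v_t$ is the largest posterior variance given those observations. Since $n-1<|\mathcal A_k(v)|$, we have $v_t>v$.

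Let $\lambda_i$ be the eigenvalues of $\sigma^{-2}\mathbf K_{k,A}$. The diagonal entries of $(I+\sigma^{-2}\mathbf K_{k,A})^{-1}$ are $\sigma^2/(\sigma^2+v_t)$, so

$$
\sum_i\frac{\lambda_i}{1+\lambda_i}=\sum_t\frac{v_t}{\sigma^2+v_t}\ge\frac{nv}{2\sigma^2}.
$$

Repeat the design $R=\lfloor T/n\rfloor$ times. Concavity gives

$$
2\gamma_{k,T}\ge\sum_i\log(1+R\lambda_i)\ge\log(1+R)\sum_i\min\{1,\lambda_i\}\ge\frac{nv}{2\sigma^2}\log(1+R).\qquad\square
$$

### A.2 Proof of Theorem 1(a)

We analyze Algorithm 1 without its budget cap. We show that it errs on $\mathcal M$ with probability at most $\delta/2$, and exceeds $T\ge2^{20}H$ queries with probability at most $\delta/2$.

**A variance inequality.** Let $\psi$ be a Lipschitz function of independent standard Gaussian blocks. Suppose $|\nabla_k\psi|\le s_k\mathbf 1_{E_k}$ almost everywhere, where $e_k=\mathbb P(E_k)<1$. Hypercontractivity and $2/(1+v)\ge1+(1-v)/2$ give

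$$
\operatorname{Var}\psi=2\int_0^\infty e^{-2t}\sum_k\mathbb E|P_t\nabla_k\psi|^2dt
\le\sum_ks_k^2\int_0^1e_k^{2/(1+v)}dv\le\sum_k\frac{2s_k^2e_k}{\log(1/e_k)}. \tag{4}
$$

**Correctness.** At termination, let $s_k^2$ be the largest posterior variance of $\tilde g_k$. Let $j$ be the smallest level used for $k$, so that $s_k^2\le2^{-12}\ell_j/L^2$. Either $j=0$ or $p_k<e^{-\ell_j/2}$. In both cases,

$$
s_k^2\le2^{-11}L^{-2}(L+\log(1/p_k)). \tag{5}
$$

Fix an index $i$ not included in the output, and let $w(u)=\pi(\phi_i>u)$. Thus $w(0)\le\frac12$. Suppose $u\ge0$ and $w(u)\le2^{-n}$, where $1\le n\le2L$.

Under $\pi$, write each $\tilde g_k$ as an affine image of a standard Gaussian block. Let $\psi=(\phi_i-u)_+$, and let $E_k$ be the event that $\phi_i>u$ and $k$ is critical for $i$. Lipschitz functions that agree on a set have equal gradients almost everywhere on it, so (4) applies.

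The events $E_k$ are disjoint, $\sum_ke_k=w(u)$, and $e_k\le\min\{p_k,2^{-n}\}$. Also $(\mathbb E_\pi\psi)^2\le\frac12\mathbb E_\pi\psi^2$ by Cauchy–Schwarz. For $a>0$, (4) and (5) therefore give

$$
\tfrac12a^2w(u+a)\le\operatorname{Var}_\pi\psi\le\frac{2^{-10}}{L^2}\Big(1+\frac L{n\log2}\Big)w(u)\le\frac{2^{-8}}{Ln}\,w(u).
$$

So a step of length $a_n=1/(8\sqrt{Ln})$ at least halves $w$. Since $\sum_{n\le2L}a_n\le\sqrt2/4<\frac12$,

$$
\pi(\phi_i\ge\tfrac12)\le2^{-\lfloor2L\rfloor}\pi(\phi_i>0)\le\tfrac\delta4\,\pi(\phi_i>0).
$$

An error on $\mathcal M$ requires $\phi_i\ge\frac12$ for an omitted index. As $\sum_i\pi(\phi_i>0)\le2$, its probability is at most $\delta/2$.

**Budget.** Each $p_k$ is a martingale. For $j<j^*$, the pair $(k,j)$ is therefore used with probability at most $e^{\ell_j}\mathbb P(B_k)$. The expected number of pairs used at level $j$ is at most $2e^{\ell_j}$. By Markov's inequality, outside probability $\sum_j2e^{-2\ell_j}\le\delta/2$, every level $j$ uses at most $e^{3\ell_j}$ pairs. For $j=j^*$ this is automatic. We work on this event.

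Assumption 2 makes Lemma 1 applicable. Since $h_kL\le H$, the lemma first rules out a design of size $T$ or more. It then shows that a nonempty design for $(k,j)$ has size $n$ with

$$
n\log(1+\lfloor T/n\rfloor)\le2^{16}h_kL^2/\ell_j.
$$

Suppose the total exceeds $T$, and stop after the first design for which it does. The total $S$ then lies in $(T,2T]$. Within a level, the $r$-th largest design has $n\le\min\{T,2T/r\}$, so $\log(1+\lfloor T/n\rfloor)\ge\frac12\log(1+r)$. The rearrangement inequality yields

$$
S\le2^{17}L^2\sum_r\frac{h_{(r)}}{\log(1+r)}\sum_{j:\,3\ell_j\ge\log r}\frac1{\ell_j}.
$$

The inner sum is at most $2/\max\{L,\frac13\log r\}\le8/(L+\log r)$. Hence $S\le2^{20}H\le T$, a contradiction. $\square$

### A.3 Proof of Lemma 2

Let $\Lambda=\log(M+1)$ and $R(b)=70\Lambda(1+\max\{0,\log_2b\})$. Distances refer to $\|\cdot\|$, which is at most the Euclidean norm.

**Claim.** *Let $b>0$, and let $E$ be a Borel set in a product of at most $M$ blocks with $\mathbb P(E)\ge e^{-8\Lambda b}$. There are $z\in E$ and a set $V$ of at most $b$ blocks such that*

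$$
\mathbb E\operatorname{dist}\big((z_V,G_{V^c}),E\big)\le R(b).
$$

*Proof.* For $b\le2$, take $V=\emptyset$. Concentration gives $\mathbb E\operatorname{dist}(G,E)\le\sqrt{2\log(1/\mathbb P(E))}\le R(b)$. For $b>2$, assume the claim for $b/2$.

Let $G^{(i)}$ be $G$ with block $i$ resampled. For a set $A$, let $\mathbf 1_A=\sum_Sa_S$ be its orthogonal Hoeffding decomposition, and put

$$
\operatorname{Inf}(A)=\tfrac12\sum_i\mathbb E|\mathbf 1_A(G)-\mathbf 1_A(G^{(i)})|=\sum_S|S|\,\|a_S\|_2^2.
$$

Define $\varphi=\exp(-\frac b4\operatorname{dist}(\cdot,E))$ and $A_u=\{\varphi>u\}$. By duality of norms, $\sum_i|\nabla_i\varphi|\le\frac b4\varphi$ almost everywhere. The Maurey–Pisier inequality gives

$$
\int_0^1\operatorname{Inf}(A_u)\,du=\tfrac12\sum_i\mathbb E|\varphi(G)-\varphi(G^{(i)})|\le\sqrt{\pi/8}\;\tfrac b4\,\mathbb E\varphi.
$$

With $u_0=\mathbb P(E)/e$, we also have $\int_{u_0}^1\mathbb P(A_u)\,du\ge(1-1/e)\mathbb E\varphi$. Since $\sqrt{\pi/8}<1-1/e$, some $A=A_u$ with $u_0<u<1$ satisfies $\operatorname{Inf}(A)\le\frac b4\mathbb P(A)$. Every point of $A$ is at distance less than $\frac4b(8\Lambda b+1)\le35\Lambda$ from $E$.

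The weights $\|a_S\|_2^2$ sum to $\mathbb P(A)$, and at least half of this sum comes from sets with $|S|\le b/2$. There are at most $e^{\Lambda b/2}$ such sets. For one of them,

$$
\mathbb E\big[\mathbb P(A\mid G_S)^2\big]\ge\|a_S\|_2^2\ge\tfrac12e^{-\Lambda b/2}\,\mathbb P(A).
$$

So for some value $y$ of $G_S$, the section $\{z':(y,z')\in A\}$ has measure at least $\frac12e^{-\Lambda b/2}\ge e^{-4\Lambda b}$.

Apply the claim with $b/2$ to this section, obtaining $z'$ and $V'$. Choose $z\in E$ within $35\Lambda$ of $(y,z')$, and let $V=S\cup V'$. Replacing $(y,z')$ by $z$ costs at most $35\Lambda$, as does replacing $A$ by $E$. The expected distance is at most $R(b/2)+70\Lambda=R(b)$. $\square$

**One halving step.** Fix $n<n^*$ and let $b=M/2^n\ge1$. Conditional expectations and maxima preserve the Lipschitz property, so all the functions in (2) are 1-Lipschitz. Let $t$ be a median of $\max_UF_U^n$. For $U\in\mathcal U_n$, let $E_U$ be the set of values $z$ of $G_U$ such that

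$$
F^n_U(z)\ge t,\quad\text{and}\quad\mathbb E[F^n_U\mid G_V=z_V]<t-R(b/2)\ \text{ for all }V\subseteq U\text{ with }|V|\le b/2.
$$

If $\mathbb P(E_U)\ge e^{-4\Lambda b}$, the claim and the inequality $F_U^n\ge t-\operatorname{dist}(\cdot,E_U)$ contradict this definition. Since $|\mathcal U_n|\le e^{\Lambda b}$, the union of the events $E_U$ has probability at most $e^{-3\Lambda b}\le\frac18$.

Thus $\max_VF_V^{n+1}\ge t-R(b/2)$ with probability at least $\frac38$. Both maxima have variance at most one, so Chebyshev's inequality gives

$$
\mathbb E\max_VF^{n+1}_V\ge\mathbb E\max_UF^n_U-R(M)-4.
$$

**Running the rule.** Summing over $n$ gives $F^{n^*}_\emptyset\ge\mathbb E\max_UF_U-C\Lambda^3$. By (2), the rewards along the run form a martingale from $F^{n^*}_\emptyset$ to $F_{\hat U}$. Each of its $n^*$ increments is conditionally a centered 1-Lipschitz function of unread blocks.

Outside probability $\beta/2$, the martingale therefore loses at most $\sqrt{2n^*\log(2/\beta)}$. Outside another $\beta/2$, $\max_UF_U$ exceeds its mean by at most $\sqrt{2\log(2/\beta)}$. $\square$

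### A.4 Proof of Theorem 2(a)

Since $H\le2L\sum_kh_k$, Theorem 1(a) applies to step 1. Outside probability $\delta/2$, the event $\mathcal M$ implies $f^*\in[\hat f,\hat f+\frac18]$. Condition on the data of step 1, and imagine that all batches, for all $j\ge1$, have been drawn in advance.

**A good set exists.** Let $j_k(x)$ be the least $j\ge0$ with $|g_k(x)-\mu_{k,j}(x)|\le\frac18$. The residual $g_k(x)-\mu_{k,j}(x)$ is centered Gaussian with variance at most $s^22^{-j}$. With $\kappa=1/(256s^2)$, we get

$$
\mathbb P(j_k(x)\ge j)\le2e^{-\kappa2^j},\qquad j\ge1.
$$

Let $S(x)=\sum_{k:j_k(x)\ge1}2^{j_k(x)}$. By independence across $k$,

$$
\mathbb Ee^{\kappa S(x)/2}\le(1+4e^{-\kappa})^{K+1}\le e.
$$

Outside probability $|D|e^{1-\kappa W/2}=\delta/8$, every $x$ has $S(x)\le W$. Moreover $W\le2^J$ when $C_1$ is large. So on $\mathcal M$, the levels $j_k(x^*)$ define a set $U\in\mathcal U$ with $F_U\ge\frac34$.

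**The rule finds a good set.** The blocks $G_{k,j}$ are independent standard Gaussian vectors. The increment $\mu_{k,j}(x)-\mu_{k,j-1}(x)$ is linear in $G_{k,j}$ and has variance at most $s^22^{1-j}$. Summing over $j$ shows that each $F_U$ is $4s$-Lipschitz. For large $C_1$, Lemma 2 gives $F_{\hat U}\ge\max_UF_U-\frac14\ge\frac12$ outside a further probability $\delta/8$.

The event $\{\hat U=U\}$, and the output on that event, depend only on $G_U$. The residuals $g_k-\mu_{k,j_k}$ are independent of $G_U$. Hence all residuals at $\hat x$ exceed $-\frac12$ outside probability $(K+1)e^{-1/(8s^2)}\le\delta/8$. In that case $\hat x$ is feasible and $f(\hat x)>\hat f-\frac78\ge f^*-1$. The failure probabilities sum to less than $\delta$.

**Budget.** By Lemma 1, batch $(k,j)$ has size at most $6h_k2^j/s^2$ whenever this number is below $T$. Over the batches that are run, these numbers sum to at most

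$$
\frac6{s^2}\sum_kh_k+\frac{12W}{s^2}h_{(1)}\le CL\log^6(M+1)\sum_kh_k+Ch_{(1)}(L+\log|D|).
$$

If $J\le K+1$, then $\log(M+1)\le2\log(K+2)$. Otherwise,

$$
L\log^6(M+1)\sum_kh_k\le LJ\log^6(J^2+1)\,h_{(1)}\le CL2^Jh_{(1)}\le C'(L+\log|D|)h_{(1)}.
$$

In both cases the sum is below $T/2$ when the constant in the theorem is large. $\square$

### A.5 Proof of Lemma 3

All $o(1)$ terms are uniform as $\ell\to\infty$.

**Construction.** Choose a prime $q\in[\ell^5,2\ell^5]$. Let $\nu$ be the least even integer with $N:=q^\nu\ge e^\ell$. Then $\nu\le\ell$ and $\log N=(1+o(1))\ell$.

Put $n=\lfloor d/q^2\rfloor\ge\ell^2$ and $m=qn\ge\ell^7$. Split $q^2n\ge d/2$ coordinates into cells of size $n$ indexed by $a\in\mathbb F_q^2$, and let $\Pi_a$ project onto cell $a$. For each of the $N$ polynomials $i$ over $\mathbb F_q$ of degree below $\nu$, let $S_i$ be its graph, and set

$$
P_i=\sum_{a\in S_i}\Pi_a,\qquad Y_i=\frac{|P_iG|^2-m}{\sqrt{2m}}.
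$$

Each $Y_i$ has mean zero and variance one. Distinct graphs share fewer than $\nu$ cells, so $0\le\operatorname{Cov}(Y_i,Y_j)\le\nu/q$ for $i\ne j$.

Let $\mathcal V$ be a union of $(1/m)$-nets of the unit spheres in the ranges of the $P_i$. Then $|\mathcal V|\le N(3m)^m\le d^d$, and

$$
(1-1/m)\max_i|P_iG|\le X\le\max_i|P_iG|. \tag{6}
$$

**A sampling estimate.** Let $\omega:\mathbb F_q^2\to\mathbb R$ satisfy $\sum_x\max_y\omega(x,y)^2\le\Omega^2$. For all but a fraction $N^{-1/8}$ of the indices $i$,

$$
\Big|\sum_{a\in S_i}\omega(a)-\frac1q\sum_a\omega(a)\Big|\le q^{1/4}\Omega. \tag{7}
$$

Indeed, the values of a random polynomial are $\nu$-wise independent. The $\nu$-th moment of the deviation thus equals that of an independent sum, which is at most $2(\nu\Omega^2)^{\nu/2}$ by Hoeffding's inequality. Markov's inequality bounds the exceptional fraction by $2(\nu/\sqrt q)^{\nu/2}\le2N^{-0.15}\le N^{-1/8}$.

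**An expansion.** Call a law $\pi=N(\mu,\Sigma)$ with $0\preceq\Sigma\preceq I$ *regular* if $|\Pi_a\mu|^2\le4n$ for all $a$. The prior is regular. Let $Y$ be $Y_i$ or $Y_i+Y_j$, where $i=j$ is allowed. For regular $\pi$ and $0\le y\le3\sqrt\ell$,

$$
\log\mathbb E_\pi e^{yY}=y\,\mathbb E_\pi Y+\tfrac12y^2\operatorname{Var}_\pi Y+o(1). \tag{8}
$$

To see this, write $yY=\frac12G^\top QG+\text{const}$, where $Q$ has rank at most $2m$ and norm $O(\sqrt{\ell/m})$. The cumulant series is

$$
\log\mathbb E_\pi e^{G^\top QG/2}=\sum_{p\ge1}\Big[\frac{\operatorname{tr}((\Sigma Q)^p)}{2p}+\frac12\mu^\top Q(\Sigma Q)^{p-1}\mu\Big].
$$

Its $p$-th term is at most $5m\|Q\|^p$, so the terms with $p\ge3$ total $O(\ell^{3/2}/\sqrt m)=o(1)$. We also record

$$
m\operatorname{Cov}_\pi(Y_i,Y_j)=\operatorname{tr}(P_i\Sigma P_j\Sigma)+2\mu^\top P_i\Sigma P_j\mu, \tag{9}
$$

in which the trace is nonnegative.

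**Proof of (i).** Let $\sqrt{3\ell}\le y\le3\sqrt\ell$. Chernoff's bound and (8) give $\mathbb P(Y_i>y,\,Y_j>y)\le2e^{-y^2}$ for $i\ne j$. Since $N^2e^{-y^2}=o(N\bar\Phi(y))$, Cramér's theorem and Bonferroni's inequality give

$$
\mathbb P(\max_iY_i>y)=(1+o(1))N\bar\Phi(y).
$$

We can therefore choose $\theta$ with $\theta^2=(4+o(1))\ell$ so that $A=\{\max_iY_i>\theta\}$ has probability exactly $e^{-\ell}$.

Put $\theta'=\theta-L/(4\theta)\ge\theta/2$ and $t=(m+\theta'\sqrt{2m})^{1/2}$. Then

$$
\mathbb P(X>t)\le(1+o(1))N\bar\Phi(\theta')\le3e^{L/4-\ell}.
$$

On $A$, (6) gives

$$
X-t\ge(1+o(1))\frac{\theta-\theta'}{\sqrt2}-O(m^{-1/2})=(1+o(1))\frac{L}{8\sqrt{2\ell}}>\frac L{12\sqrt\ell}.
$$

**Proof of (ii).** Pad the experiment to a fixed length with observations at $u=0$, and reveal its internal randomness at the start. Its posterior $\pi=N(\mu,\Sigma)$ has $\Sigma^{-1}=I+\zeta^{-2}\sum uu^\top$, so $\operatorname{tr}(I-\Sigma)\le\rho d$. Define the martingales

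$$
Z_i=\mathbb E_\pi e^{\theta Y_i-\theta^2/2},\qquad Z_{ij}=\mathbb E_\pi e^{\theta(Y_i+Y_j)-\theta^2}.
$$

They are evaluated at the end unless a time is shown. By (8), $\mathbb EZ_{ii}=(1+o(1))e^{\theta^2}$, and $\mathbb EZ_{ij}=1+o(1)$ for $i\ne j$. Whenever $\pi$ is regular, (8) also gives

$$
Z_iZ_j=(1+o(1))\,Z_{ij}\exp\big(-\theta^2\operatorname{Cov}_\pi(Y_i,Y_j)\big). \tag{10}
$$

*Step 1: irregular posteriors are negligible.* At any stopping time $\tau$, Jensen's inequality gives $\mathbb Ee^{|\Pi_a\mu|^2/4}\le2^{n/2}$. So $\pi$ is irregular with probability at most $q^2e^{-n/2}$. Since $\mathbb EZ_i(\tau)^2\le\mathbb EZ_{ii}\le e^{5\ell}$, Cauchy–Schwarz yields

$$
\mathbb E[Z_i(\tau);\ \text{irregular at }\tau]\le e^{-\ell}. \tag{11}
$$

*Step 2: few indices are measured well.* Call $i$ *exposed* once $\operatorname{tr}(P_i(I-\Sigma))>3\rho m$. Apply (7) with $\omega(a)=\operatorname{tr}(\Pi_a(I-\Sigma))/n\in[0,1]$ and $\Omega=\sqrt q$. Here $q^{-1}\sum_a\omega(a)\le2\rho q$ and $q^{3/4}\le\rho q$. So on every run, at most a fraction $N^{-1/8}$ of the indices are exposed.

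Let $\tau_i$ be the time when $i$ becomes exposed, or the end if it never does. An observation lowers $\Sigma$ by a matrix of rank at most one and norm at most one. At $\tau_i$ we therefore have $\operatorname{tr}(P_i\Sigma)\ge(1-4\rho)m$. By (9), $\operatorname{Var}_\pi Y_i\ge(1-4\rho)^2\ge1-8\rho$ at that time. Now (10) gives

$$
\mathbb E[Z_i(\tau_i)^2;\ \text{regular at }\tau_i]\le2e^{8\rho\theta^2}\le N^{1/64}. \tag{12}
$$

Optional stopping, (11), (12) and Cauchy–Schwarz imply

$$
\frac1N\sum_i\mathbb E[Z_i;\ i\text{ exposed}]=\frac1N\sum_i\mathbb E[Z_i(\tau_i);\ i\text{ exposed}]\le e^{-\ell}+N^{-7/128}.
$$

Call $i$ *good* if the final posterior is regular, $i$ is not exposed, and $Z_i\le N^{1/32}$. For an unexposed index, $\tau_i$ is the end. So by (12), the case in which only the last condition fails contributes at most $N^{-1/64}$ to $\mathbb EZ_i$. Altogether,

$$
\frac1N\sum_i\mathbb E[Z_i;\ i\text{ not good}]\le2N^{-1/64}. \tag{13}
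$$

*Step 3: the second moment.* Let $\bar Z=N^{-1}\sum_{i\text{ good}}Z_i$. Fix a regular posterior and an index $i$, and put $\omega(a)=\langle\Pi_a\Sigma P_i\mu,\Pi_a\mu\rangle$. Then

$$
\sum_a\omega(a)^2\le4n|P_i\mu|^2\le16m^2/q=:\Omega^2,\qquad\Big|\frac1q\sum_a\omega(a)\Big|\le\Omega.
$$

By (7), all but a fraction $N^{-1/8}$ of the indices $j$ satisfy $|\mu^\top P_i\Sigma P_j\mu|\le8mq^{-1/4}$. For these, (9) gives $\theta^2\operatorname{Cov}_\pi(Y_i,Y_j)\ge-16\theta^2q^{-1/4}=-o(1)$. Hence $Z_iZ_j\le(1+o(1))Z_{ij}$ by (10).

The other pairs and the diagonal contribute at most $(N^{-1/8}+N^{-1})N^{1/16}=o(1)$ to $\bar Z^2$. It follows that $\mathbb E\bar Z^2\le2$.

*Step 4: return to the event $A$.* Let $\pi_i$ be the final posterior tilted by $e^{\theta Y_i}$. Then

$$
\pi(Y_i>\theta)=Z_i\,e^{-\theta^2/2}\,\mathbb E_{\pi_i}[e^{-\theta(Y_i-\theta)};\ Y_i>\theta].
$$

The last expectation is at most one. For good $i$, we show that it is at most $2/\theta$.

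The law $\pi_i$ is Gaussian with covariance $\Sigma'\succeq\Sigma$. Since $i$ is not exposed, $P_i\Sigma'P_i$ has at least $m/2$ eigenvalues that are at least $\frac12$. The characteristic function of $Y_i$ at $\xi$ thus has modulus at most

$$
\big(1+\xi^2/(2m)\big)^{-m/8}\le(1+\xi^2/16)^{-1},
$$

because a nonzero mean only lowers the modulus. By Fourier inversion, the density of $Y_i$ is at most $2$, which proves the bound.

Finally, $Ne^{-\theta^2/2}/\theta\le3\,\mathbb P(A)$. A union bound, (13) and Step 3 give

$$
\mathbb P(B\mid A)\le\frac{\sum_i\mathbb E[\pi(Y_i>\theta);B]}{\mathbb P(A)}\le6\,\mathbb E[\bar Z;B]+6\theta N^{-1/64}\le6\sqrt{2\eta}+o(1)<\tfrac12.\qquad\square
$$

### A.6 Proof of Theorem 1(b)

**The prior is admissible.** The indices outside $\mathcal K$ have total weight at most $\sum_r1/(8r^2)<\frac14$. For $k\in\mathcal K$, we have $L-\log8\le\ell_k\le L+2\log r_k$. For small $\delta_0$, the hypothesis on $\Gamma_k$ gives $d_k\ge\ell_k^{13}$, so Lemma 3 applies. Assumption 2 gives $s_k^2\le C/L\le1$. The bound on $|D|$ follows from $|D_k|\le d_k^{d_k}$.

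Define $b_k=\rho d_k\sigma^2/s_k^2$. Substitution gives $b_k\ge c_1w_kH$, where $c_1=\rho/9216$. Suppose $T\le c_1\eta H/8$. Then $T/b_k\le\eta/(8w_k)\le r_k^2$. The kernel of $g_k$ has rank at most $d_k$, so

$$
\gamma_{k,T}\le\frac{d_k}2\log\Big(1+\frac{Ts_k^2}{d_k\sigma^2}\Big)\le\frac{d_k}2\log(1+r_k^2)\le\Gamma_k.
$$

Functions with $k\notin\mathcal K$ have zero gain.

**Two cases with different answers.** Let $E$ be the event that $g_k\le-2\epsilon_k$ throughout $D_k$ for every $k\in\mathcal K$. Lemma 3(i) gives $\mathbb P(E^c)\le24\delta^{3/4}\le\sqrt\delta$. On $E$, the event $\mathcal M$ holds, $f^*=0$, and $x_0$ is the only correct point.

On $A_k$, some point of $D_k$ has $g_k>2\epsilon_k$. It meets every margin and has $f\ge2\epsilon_0$. Any point with $f>2\epsilon_0$ lies in $D_0$ and also meets every margin. Thus $\mathcal M$ holds and $f^*\ge2\epsilon_0$ on $\bigcup_kA_k$.

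Suppose an algorithm solves one of the tasks. Let $Q$ be the event that its interval omits $0$, or that its point differs from $x_0$, according to the task. It is wrong on $E\cap Q$ and on $\bigcup_kA_k\setminus Q$. In particular, $\mathbb P(Q)\le\delta+\sqrt\delta\le\eta/2$.

**The rare events are missed.** Let $T_k$ count the queries in $D_k$. Markov's inequality gives

$$
\sum_{k\in\mathcal K}w_k\,\mathbb P(T_k>b_k)\le\frac T{c_1H}\le\frac\eta8.
$$

So the indices $k\in\mathcal K$ with $\mathbb P(T_k>b_k)\le\eta/2$ have total weight at least $\frac12$.

For such an index, $B=Q\cup\{T_k>b_k\}$ has probability at most $\eta$. It is determined by at most $b_k$ observations of $G_k$ with noise variance $\sigma^2/s_k^2$. Indeed, one can simulate the other functions and stop when the algorithm requests one observation too many.

Lemma 3(ii) now gives $\mathbb P(A_k\setminus Q)\ge4\delta w_k$. The events $A_k$ are independent, so Bonferroni's inequality yields

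$$
\mathbb P\Big(\bigcup_kA_k\setminus Q\Big)\ge2\delta-32\delta^2>\delta.
$$

This contradicts the assumed guarantee. $\square$

### A.7 Proof of Theorem 2(b)

Suppose $T\le h_k\log N/55^2$. Then $Ts^2/\sigma^2\le\Gamma_k$. Since $\gamma_{k,T}\le Ts^2/(2\sigma^2)$, the prior is admissible. Also $s\le1$ for large $N$.

With probability $1-o(1)$ as $N\to\infty$, some $G_x$ exceeds $\sqrt{1.9\log N}$, and then $g_k(x)>2\epsilon_k$. In that case $\mathcal M$ holds, and a correct output must lie in $D_k$ and satisfy $G_{\hat x}>t$.

Fix $x\in D_k$. Let $T_x$ count its queries, and let $P_y$ be the law of the transcript given $G_x=y$. The chain rule gives

$$
\mathrm{KL}(P_y\|P_{y'})\le(y-y')^2s^2\,\mathbb E_yT_x/(2\sigma^2).
$$

Draw $y$ from $N(0,1)$, and draw $y'$ independently from $N(0,1)$ conditioned to exceed $t$. Then $\mathbb E(y-y')^2\le t^2+3$. Pinsker's inequality and Cauchy–Schwarz give

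$$
\mathbb P(\hat x=x\mid G_x>t)\le\mathbb P(\hat x=x)+\tfrac12\sqrt{(t^2+3)\,s^2\,\mathbb ET_x/\sigma^2}.
$$

Sum over $x$, and use $\bar\Phi(t)\le N^{-0.9}$ and $\Gamma_k\le\sqrt N$:

$$
\mathbb P(\hat x\in D_k,\ G_{\hat x}>t)\le N^{-0.9}\Big(1+\tfrac12\sqrt{(t^2+3)N\Gamma_k}\Big)=o(1).
$$

The algorithm therefore fails on $\mathcal M$ with probability $1-o(1)$. $\square$

## B Discussions

### B.1 The interval reported by COBALt

Our proofs do not use Theorem 1 of Zhang, Zhu and Chen (2023). That theorem asserts that a suitable $\epsilon$ exists. It cannot be read as covering every $\epsilon$ below the margin, as the following example shows.

Take $D=\{a,b\}$ and $\sigma=1$. Let $f(a)=0$, $f(b)=1$ and $g_1(a)=2$ be known, and let $g_1(b)=Z\sim N(0,1)$. Their interval equals $\{1\}$ as long as $b$ remains in their region of interest. When $Z<0$, this is wrong although the optimum has margin $2$.

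For $0<z<1/(2\sqrt T)$, the transcripts under $Z=\pm z$ are within total variation $\frac12$. If the region retains the optimum with probability $1-\delta$, the error above therefore has probability at least $0.08/\sqrt T-\delta$. That interval thus needs $T\ge c\delta^{-2}$, although the total gain is only $\frac12\log(1+T)$. Our algorithms avoid this by testing feasibility strictly inside the margin.

### B.2 Limitations

The bounds are minimax over priors with given information gains. The hard priors are nonstationary and have nonzero means, so a particular kernel may allow a smaller budget. Theorem 1(b) does not cover very small gains, and a polylogarithmic gap in $K$ remains for the point task. The results concern queries only: we have not optimized the constants, and the halving rule may take exponential time.
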